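\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\co}{\mathrm{co}\,}
\newcommand{\clco}{\overline{\mathrm{co}}\,}
\newcommand{\hf}{\hfill$\Box$}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Limit Theorems in the Linear Programming Approach to Discrete-Time Optimal Control with a Noncompact State Constraint\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract.} We study a discrete-time control system that is viable on a closed, possibly unbounded, set. The dynamics are continuous, and the control constraint is upper semicontinuous with closed values in a compact metric space. Under a growth condition on the dynamics, Shvartsman identified the feasible points of a linear programming problem with those limits of convex combinations of occupational measures that have no mass at infinity. He also showed that the discounted and the average optimal costs, minimized over the initial state, tend to the value of that problem. This second result concerns continuous costs bounded below, and requires that optimal processes (of truncated problems, if the cost is unbounded) exist and stay in a fixed bounded set. We derive both results from one inequality, proved by integrating Bellman's inequality and using induction on the horizon. The proof is self-contained, treats discounting and averaging together, and does not need the growth condition.

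\section{Introduction}\label{S-intro}

The subject of this paper is the control system
\begin{equation}\label{sys}
\begin{aligned}
&y(t+1)=f(y(t),u(t)),\quad y(0)=y_0,\\
&y(t)\in Y,\quad u(t)\in U(y(t)),\qquad t=0,1,\dots
\end{aligned}
\end{equation}
The following assumptions are in force throughout. The set $Y\subset\R^m$ is nonempty and closed, $U_0$ is a compact metric space, the map $U(\cdot):Y\leadsto U_0$ is upper semicontinuous with compact values, and $f:\R^m\times U_0\to\R^m$ is continuous. A solution $(y(\cdot),u(\cdot))$ of \eqref{sys} is an {\em admissible process}. We write $\cU(y_0)$ for the set of controls of such processes, and $\cU_S(y_0)$ for its analog for $S$ steps, $t=0,\dots,S-1$. The system is assumed to be {\em viable}: $\cU(y_0)\ne\emptyset$ for each $y_0\in Y$.

Given a continuous cost $g:\R^m\times U_0\to\R$ that is bounded below, put
\begin{align}
V_\alpha(y_0)&:=\inf_{u(\cdot)\in\cU(y_0)}(1-\alpha)\sum_{t=0}^\infty\alpha^t g(y(t),u(t)),\qquad 0<\alpha<1,\label{Va}\\
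V(S,y_0)&:=\inf_{u(\cdot)\in\cU_S(y_0)}\frac1S\sum_{t=0}^{S-1}g(y(t),u(t)),\qquad S=1,2,\dots\label{VS}
\end{align}

In the {\em linear programming approach}, the Abel limit $\alpha\to1^-$ and the Ces\`aro limit $S\to\infty$ are studied by comparing the occupational measures of admissible processes with a set $W$ of measures defined by linear equations. For compact $Y$, Gaitsgory, Parkinson and Shvartsman \cite{GPS} proved that the closed convex hulls of the sets of occupational measures converge to $W$, and that the minima of \eqref{Va} and \eqref{VS} over $y_0$ converge to the minimum of $\int g\,d\gamma$ over $W$. A stochastic counterpart is given in \cite{AGG}. Shvartsman \cite{Sh} extended the two results to unbounded $Y$; for continuous time, see \cite{GQ,Sh2}.

The proof in \cite{Sh} extends the dynamics to the point at infinity, applies the theorem of \cite{GPS}, and then removes the mass at infinity from the approximating measures. The theorem of \cite{GPS} is in turn proved with the help of a strong duality theorem and of two Tauberian lemmas, which transfer the result from discounting to averaging.

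We give a proof that uses none of these steps. The point is that the harder half of the theorem involves no limit: $W$ lies in the closed convex hull of the occupational measures for {\em each} $\alpha$ and {\em each} $S$. This follows by separation from the inequalities
\begin{equation}\label{idea}
\int V_\alpha(y)\,d\gamma\le\int g\,d\gamma,\qquad
\int V(S,y)\,d\gamma\le\int g\,d\gamma\qquad(\gamma\in W),
\end{equation}
which we prove together by induction on the horizon. The other half is a summation by parts.

The ingredients have the following origins. For compact $Y$, inequalities \eqref{idea} are Lemma 3.2 of Borkar, Gaitsgory and Shvartsman \cite{BGS}, where they are deduced {\em from} the convergence theorem; our simplification consists in reversing this order. The discounted Bellman inequality is already integrated against measures from $W$ in \cite[Section 5]{GPS}, and separation is used to pass from values to sets in \cite{GQ,GPS,AGG}. The use of general weights, with the Bellman recursion for the shifted weight, follows Renault \cite{Ren}. The summation by parts is the classical Krylov--Bogolyubov argument. One could also obtain \eqref{idea} by lifting $\gamma$ to a shift-invariant measure on trajectories, as in the theory of invariant measures of set-valued maps \cite{MA,Art}; see \cite{JLLZ} for the use of such liftings in optimizing time averages on compact spaces. Our argument needs neither a disintegration of $\gamma$ nor a measure on trajectories.

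Section \ref{S-prelim} fixes the notation and recalls the statements of \cite{Sh}. Section \ref{S-bellman} proves the basic inequality. The limits of the sets of occupational measures are found in Section \ref{S-sets}, and those of the optimal values in Section \ref{S-values}. Results of \cite{BGS,GPS,Sh} are cited by their numbers in the arXiv versions.

\section{Occupational Measures and Known Results}\label{S-prelim}

Admissible processes take their values in the set
$$
G:=\{(y,u)\mid y\in Y,\ u\in U(y),\ f(y,u)\in Y\}.
$$
It is closed in $\R^m\times U_0$, so its closed bounded subsets are compact. Let $\bar Y$ and $\bar G=G\cup\{\infty\}$ be the one-point compactifications of $Y$ and $G$. These are compact metrizable spaces (if $Y$ is bounded, the added point is isolated). We use them only to specify the test functions and the topology of \cite{Sh}.

The Borel probability measures on a space $X$ are denoted by $\cP(X)$, and $\cP(G)$ is regarded as a subset of $\cP(\bar G)$. Limits and closures refer to the weak$^*$ topology of $\cP(\bar G)$. Thus $\gamma_k\to\gamma$ means that $\int q\,d\gamma_k\to\int q\,d\gamma$ for all $q\in C(\bar G)$. For sets $A_\alpha\subset\cP(\bar G)$, a measure belongs to $\liminf_{\alpha\to1^-}A_\alpha$ if it is a limit of measures $\gamma_k\in A_{\alpha_k}$ for every sequence $\alpha_k\to1^-$, and to $\limsup_{\alpha\to1^-}A_\alpha$ if this is so for some sequence. Limits as $S\to\infty$ are defined in the same way.

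The {\em discounted} and the {\em averaging occupational measures} of an admissible process are
$$
(1-\alpha)\sum_{t=0}^\infty\alpha^t\delta_{(y(t),u(t))}
\qquad\hbox{and}\qquad
\frac1S\sum_{t=0}^{S-1}\delta_{(y(t),u(t))},
$$
where $\delta$ stands for a Dirac measure. Let $\Gamma_\alpha$ and $\Gamma(S)$ be the sets of all such measures, with arbitrary initial states $y_0\in Y$. Then
\begin{equation}\label{occ}
\inf_{y\in Y}V_\alpha(y)=\inf_{\gamma\in\Gamma_\alpha}\int_G g\,d\gamma,\qquad
\inf_{y\in Y}V(S,y)=\inf_{\gamma\in\Gamma(S)}\int_G g\,d\gamma.
\end{equation}
The feasible set and the value of the linear programming problem are
\begin{gather*}
W:=\Big\{\gamma\in\cP(G)\ \Big|\ \int_G\big(\varphi(f(y,u))-\varphi(y)\big)\,d\gamma=0\quad\forall\varphi\in C(\bar Y)\Big\},\\
g^*:=\inf_{\gamma\in W}\int_G g\,d\gamma\qquad(\inf\emptyset:=+\infty).
\end{gather*}

In \cite{Sh}, the set $Y$ is unbounded and the dynamics satisfy the growth condition
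\begin{equation}\label{growth}
\lim_{|y|\to\infty}\ \min_{u\in U_0}|f(y,u)|=\infty .
\end{equation}
Theorem 4.3 of that paper states that
\begin{equation}\label{sets}
\begin{aligned}
\big(\liminf_{\alpha\to1^-}\co\Gamma_\alpha\big)\cap\cP(G)
&=\big(\limsup_{\alpha\to1^-}\co\Gamma_\alpha\big)\cap\cP(G)=W,\\
\big(\liminf_{S\to\infty}\co\Gamma(S)\big)\cap\cP(G)
&=\big(\limsup_{S\to\infty}\co\Gamma(S)\big)\cap\cP(G)=W.
\end{aligned}
\end{equation}
Its Theorems 5.4 and 5.7 state that
\begin{equation}\label{values}
\lim_{\alpha\to1^-}\min_{y\in Y}V_\alpha(y)=\lim_{S\to\infty}\min_{y\in Y}V(S,y)=g^*
\end{equation}
if $g$ is bounded and (A1) below holds, or if (A2) holds.

\medskip

(A1) {\em There is a bounded set $D\subset G$ such that, for every $\alpha$ and $S$, each of the problems \eqref{Va} and \eqref{VS}, with $y_0\in Y$ also subject to optimization, has an optimal process with values in $D$.}

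\medskip

(A2) {\em For all sufficiently large $M$, (A1) holds for the cost $g^M:=\min\{g,M\}$, with the same set $D$.}

\medskip

We prove all of these statements without assuming \eqref{growth}. We take from the literature only the following textbook facts about a compact metric space $X$ (see \cite[Chapter 7]{Fol} and \cite[Chapter 3]{Rud}).
\begin{itemize}
\item[(F1)] A measure in $\cP(X)$ is determined by its integrals of continuous functions, and $\cP(X)$ is compact and metrizable in the weak$^*$ topology.
\item[(F2)] (Separation.) If $\gamma\in\cP(X)$, $\Gamma\subset\cP(X)$, and $\inf_{\gamma'\in\Gamma}\int q\,d\gamma'\le\int q\,d\gamma$ for all $q\in C(X)$, then $\gamma$ belongs to the closed convex hull $\clco\Gamma$.
\end{itemize}

Two standard observations will be needed. First, if $\gamma\in W$, then by (F1) with $X=\bar Y$ the images of $\gamma$ under $f$ and under $(y,u)\mapsto y$ coincide. Hence
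\begin{equation}\label{inv}
\int_G\psi(f(y,u))\,d\gamma=\int_G\psi(y)\,d\gamma\quad\hbox{for every Borel }\psi:Y\to[0,\infty].
\end{equation}
Second, if $\gamma_k\to\gamma$ and all these measures belong to $\cP(G)$, then
\begin{equation}\label{narrow}
\int_G q\,d\gamma_k\to\int_G q\,d\gamma\quad\hbox{for every bounded continuous }q:G\to\R.
\end{equation}
Indeed, let $\chi_r(y):=\min\{1,\max\{0,r-|y|\}\}$ and $h:=\sup|q|\pm q\ge0$. The function $\chi_rh$ has compact support, so $\liminf_k\int h\,d\gamma_k\ge\int\chi_rh\,d\gamma$. Letting $r\to\infty$ for each of the two signs gives \eqref{narrow}.

\section{The Integrated Bellman Inequality}\label{S-bellman}

By a {\em weight} we mean a sequence $\theta=(\theta_0,\theta_1,\dots)$ with $\theta_0\ge\theta_1\ge\dots\ge0$ and $|\theta|:=\sum_t\theta_t<\infty$. For a continuous function $q:G\to[0,\infty)$, define
$$
v_\theta(y_0):=\inf_{u(\cdot)\in\cU(y_0)}\sum_{t=0}^\infty\theta_t\,q(y(t),u(t))\in[0,\infty].
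$$

\begin{Proposition}\label{P-main}
For every weight $\theta$, the function $v_\theta$ is Borel. If $\gamma\in W$ and $\int_Gq\,d\gamma<\infty$, then
\begin{equation}\label{main}
\int_G v_\theta(y)\,d\gamma\le|\theta|\int_G q\,d\gamma.
\end{equation}
\end{Proposition}

{\bf Proof.} For $c\in\R$, let $K_\theta(c)$ be the set of pairs $(y_0,u(\cdot))\in Y\times U_0^{\N}$ with $u(\cdot)\in\cU(y_0)$ and $\sum_t\theta_tq(y(t),u(t))\le c$. This set is closed: each $y(t)$ depends continuously on the pair, $G$ is closed, and the inequality can be checked on partial sums. Since $U_0^{\N}$ is compact, the projection of $K_\theta(c)$ to $Y$ is closed. The set $\{v_\theta<c\}$ is the union of the projections of $K_\theta(c-1/n)$, $n\ge1$, so $v_\theta$ is Borel.

Suppose that $\theta$ has finitely many nonzero terms. We use induction on their number, the case $\theta=0$ being trivial. Put $\theta':=(\theta_1,\theta_2,\dots)$. For $(y,u)\in G$, the control value $u$ followed by any control from $\cU(f(y,u))$ is a control from $\cU(y)$. This gives Bellman's inequality
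$$
v_\theta(y)\le\theta_0\,q(y,u)+v_{\theta'}(f(y,u)).
$$
Integrating it, and using \eqref{inv} and the induction hypothesis, we get
$$
\int_G v_\theta(y)\,d\gamma\le\theta_0\int_G q\,d\gamma+\int_G v_{\theta'}(y)\,d\gamma\le|\theta|\int_G q\,d\gamma.
$$

For an arbitrary weight, put $\theta[N]:=(\theta_0,\dots,\theta_N,0,0,\dots)$. The numbers $v_{\theta[N]}(y)$ are nondecreasing in $N$ and do not exceed $v_\theta(y)$. If $c$ is greater than their limit, then the sets $\{u(\cdot)\mid(y,u(\cdot))\in K_{\theta[N]}(c)\}$ are nonempty, compact and nested, and a common element shows that $v_\theta(y)\le c$. Thus $v_{\theta[N]}\uparrow v_\theta$, and \eqref{main} follows by monotone convergence. \hf

\bigskip

When $|\theta|=1$, let $\Gamma[\theta]$ be the set of the measures $\sum_t\theta_t\delta_{(y(t),u(t))}$ generated by admissible processes. The {\em Abel weight} $\theta_t=(1-\alpha)\alpha^t$ gives $\Gamma[\theta]=\Gamma_\alpha$. The {\em Ces\`aro weight}, equal to $1/S$ for $t<S$ and to $0$ afterwards, gives $\Gamma[\theta]=\Gamma(S)$, since by viability every finite admissible process can be continued indefinitely. In both families, the limit of interest is $\theta_0\to0$.

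Proposition \ref{P-main} will be used in the following form. If $|\theta|=1$ and $q:G\to\R$ is continuous and bounded below, then
\begin{equation}\label{key}
\inf_{\gamma'\in\Gamma[\theta]}\int_G q\,d\gamma'\le\int_G q\,d\gamma\qquad\hbox{for all }\gamma\in W.
\end{equation}
Indeed, we may assume that the right side is finite and, after adding a constant, that $q\ge0$. The left side is then $\inf_Yv_\theta\le\int_Gv_\theta(y)\,d\gamma$.

\section{Proof of \eqref{sets}}\label{S-sets}

\begin{Theorem}\label{T-sets}
Under the assumptions of Section \ref{S-intro}:

{\rm (a)} $W\subset\clco\Gamma_\alpha$ for every $\alpha\in(0,1)$, and $W\subset\clco\Gamma(S)$ for every $S\ge1$;

{\rm (b)} relations \eqref{sets} hold.
\end{Theorem}

{\bf Proof.} Part (a) is \eqref{key} combined with (F2) for $X=\bar G$.

To prove (b), let $\theta^k$ be any sequence of Abel or Ces\`aro weights with $\theta^k_0\to0$. If $\gamma\in W$, then (a) provides $\gamma_k\in\co\Gamma[\theta^k]$ within distance $1/k$ of $\gamma$ in a fixed metric for $\cP(\bar G)$. Hence $W$, which is a subset of $\cP(G)$, lies in both lower limits.

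It remains to show that $\gamma\in W$ whenever $\gamma_k\in\co\Gamma[\theta^k]$ and $\gamma_k\to\gamma\in\cP(G)$. For $\varphi\in C(\bar Y)$, any weight and any admissible process,
$$
\sum_{t=0}^\infty\theta_t\big(\varphi(y(t+1))-\varphi(y(t))\big)
=\sum_{t=0}^\infty(\theta_t-\theta_{t+1})\,\varphi(y(t+1))-\theta_0\,\varphi(y_0).
$$
The numbers $\theta_t-\theta_{t+1}$ are nonnegative and add up to $\theta_0$. Taking convex combinations, we obtain
\begin{equation}\label{defect}
\Big|\int_G\big(\varphi(f(y,u))-\varphi(y)\big)\,d\gamma_k\Big|\le2\theta^k_0\max|\varphi|.
\end{equation}
By \eqref{narrow}, we can let $k\to\infty$, which gives $\gamma\in W$. \hf

\bigskip

{\bf Remark.} The compactified statement \cite[Theorem 4.2]{Sh} also follows. Let $Y$ be unbounded and assume \eqref{growth}. The functions $\varphi(f(y,u))-\varphi(y)$ then extend continuously to $\bar G$ with the value $0$ at $\infty$. Let $\bar W$ consist of the measures in $\cP(\bar G)$ that annihilate all of them. Such a measure is either $\delta_\infty$ or a convex combination of $\delta_\infty$ and an element of $W$. So (a) gives $\bar W\subset\clco(\Gamma[\theta^k]\cup\{\delta_\infty\})$ for every $k$. By linearity and continuity, \eqref{defect} holds for every $\gamma_k$ in this hull. Therefore the lower and the upper limits of these hulls both equal $\bar W$.

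\bigskip

{\bf Example.} As in \cite{Sh}, take $f(y,u)=y+u$, $Y=[0,\infty)$ and $U(y)=U_0=\{0,1\}$. The test function $\varphi=\arctan$ shows that a measure in $W$ gives no mass to $\{u=1\}$, and it follows that $W=\cP(Y\times\{0\})$. The occupational measures of the process $y(t)=t$, $u(t)=1$ give mass at most $(r+1)\theta_0$ to $\{y\le r\}$, so they converge to $\delta_\infty$. Thus the intersections with $\cP(G)$ in \eqref{sets} cannot be omitted.

\section{Proof of \eqref{values}}\label{S-values}

Inequality \eqref{key} allows unbounded integrands, so bounded and unbounded costs can be treated together, and (A1) suffices for both.

\begin{Theorem}\label{T-values}
Let the assumptions of Section \ref{S-intro} hold, with $g$ continuous and bounded below.

{\rm (a)} For all $\alpha$ and $S$, we have $\inf_{y\in Y}V_\alpha(y)\le g^*$ and $\inf_{y\in Y}V(S,y)\le g^*$.

{\rm (b)} If {\rm (A1)} or {\rm (A2)} holds, then so does \eqref{values}, and $g^*$ is attained at a measure in $W$ concentrated on the closure of $D$.
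\end{Theorem}

{\bf Proof.} In view of \eqref{occ}, part (a) is \eqref{key} with $q=g$.

For (b), note first that (A2) implies (A1). Choose $M\ge\sup_Dg$ large enough for (A2) to apply. Since $g\ge g^M$ everywhere and $g=g^M$ on $D$, a process in $D$ that is optimal for $g^M$ is also optimal for $g$.

Assume (A1). Replacing $D$ by its closure, we may take $D\subset G$ compact. Let $\theta^k$ be any sequence of Abel or Ces\`aro weights with $\theta_0^k\to0$, and let $\gamma_k\in\Gamma[\theta^k]$ be generated by an optimal process in $D$. Then $\int g\,d\gamma_k$ is the corresponding minimum in \eqref{values}. By (F1), a subsequence of $\gamma_k$ converges in $\cP(D)$, and hence in $\cP(\bar G)$, to some $\gamma\in\cP(D)$. Theorem \ref{T-sets}(b) gives $\gamma\in W$. Along this subsequence,
$$
g^*\le\int_Dg\,d\gamma=\lim_{k\to\infty}\int_Dg\,d\gamma_k\le g^*,
$$
where the last inequality is (a). So $g^*$ is attained at $\gamma$. Every sequence $\theta^k$ as above has such a subsequence, and this proves \eqref{values}. \hf

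\bigskip

{\bf Example.} For the system of the preceding example, let $g(y,u)=1-u$. The control $u(t)\equiv1$ gives $V_\alpha(y)=V(S,y)=0$ for all $y$, whereas $g^*=1$ because $W=\cP(Y\times\{0\})$. Hence \eqref{values} can fail without (A1), even for a bounded cost and under \eqref{growth}.

\begin{thebibliography}{99}

\bibitem{Art} Z. Artstein, Invariant measures of set-valued maps, J. of Mathematical Analysis and Applications, 252 (2000), 696--709.

\bibitem{AGG} K. Avrachenkov, V. Gaitsgory and L. Gamertsfelder, LP based upper and lower bounds for Ces\`aro and Abel limits of the optimal values in problems of control of stochastic discrete time systems, J. of Mathematical Analysis and Applications, 512(1) (2022); arXiv:2010.15375.

\bibitem{BGS} V. Borkar, V. Gaitsgory and I. Shvartsman, LP formulations of discrete time long-run average optimal control problems: the non-ergodic case, SIAM J. on Control and Optimization, 57(3) (2019), 1783--1817; arXiv:1812.04790.

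\bibitem{Fol} G. Folland, Real Analysis: Modern Techniques and Their Applications, 2nd ed., Wiley, 1999.

\bibitem{GPS} V. Gaitsgory, A. Parkinson and I. Shvartsman, Linear programming formulations of deterministic infinite horizon optimal control problems in discrete time, Discrete and Continuous Dynamical Systems, Series B, 22(10) (2017), 3821--3838; arXiv:1702.00857.

\bibitem{GQ} V. Gaitsgory and M. Quincampoix, Linear programming approach to deterministic infinite horizon optimal control problems with discounting, SIAM J. on Control and Optimization, 48(4) (2009), 2480--2512.

\bibitem{JLLZ} O. Jenkinson, X. Li, Y. Liao and Y. Zhang, Ergodic optimization for open expanding multi-valued topological dynamical systems, arXiv:2503.18092 (2025).

\bibitem{MA} W. Miller and E. Akin, Invariant measures for set-valued dynamical systems, Transactions of the American Mathematical Society, 351(3) (1999), 1203--1225.

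\bibitem{Ren} J. Renault, General limit value in dynamic programming, arXiv:1301.0451 (2013).

\bibitem{Rud} W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, 1991.

\bibitem{Sh} I. Shvartsman, Compactification method in linear programming approach to infinite-horizon optimal control problems with a noncompact state constraint, Discrete and Continuous Dynamical Systems, Series B, 29(1) (2024), 110--123; arXiv:2304.12446.

\bibitem{Sh2} I. Shvartsman, Linear programming approach to optimal control problems with unbounded state constraint, J. of Optimization Theory and Applications, 204(2) (2025), Article 18.

\end{thebibliography}

\end{document}
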